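# Multi-Instance Dimensionality Reduction via $\ell_1$-Minimal Frames: Convergence Without a Boundedness Assumption

Claude

*Autonomous unpublished manuscript*

**We study the sparse orthogonal model of multi-instance dimensionality reduction, in which a $D\times d$ projection matrix is learned together with logistic regression weights. Zhu, Liao, and Ng (2018) proved that the cluster points of their augmented Lagrangian method are first-order points, provided that the iterates are bounded. We give a different algorithm for the same model and prove that its whole sequence of projection matrices converges, for every data set and every feasible starting point. Either the weights also converge and the limit is a first-order point, or they diverge and a first-order condition holds along a limiting direction. In both cases, the limit matrix globally minimizes the $\ell_1$ norm among all matrices with orthonormal columns that represent the limiting classifier or direction. The algorithm rests on an exact solution of this nonconvex representation problem: the minimum can be found by sorting, and every minimizer has at least $d-1$ signed coordinate columns. All steps are in closed form, and every iterate has exactly orthonormal columns and at most $D$ nonzero entries.**

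## 1 Introduction

A training example in multi-instance (MI) learning is a bag of feature vectors with a single label (Dietterich, Lathrop, & Lozano-Pérez, 1997). A positive label says that some instance in the bag is positive, without identifying it. When instances have many features, it is useful to learn a low-dimensional representation from these labels. Sparsity makes the new features interpretable, and orthogonality keeps them from duplicating one another.

**1.1 Related Work.** Sun, Ng, and Zhou (2010) combined the MI logistic model of Ray and Craven (2005) with an $\ell_1$ penalty and an orthogonality constraint. Zhu, Liao, and Ng (2018) proposed the augmented Lagrangian method MI-ALM for this model. Their main theorem states that if the generated sequence is bounded, then each cluster point satisfies the first-order optimality condition.

Nonsmooth optimization with orthogonality constraints has since advanced considerably. Chen, Ma, So, and Zhang (2020) introduced a manifold proximal gradient method, and Huang and Wei (2022) proved convergence of a related method under a Kurdyka–Łojasiewicz (KL) condition. Xu, Jiang, Liu, and So (2024) and Zhu, Ding, Liu, and So (2026) obtained $O(\epsilon^{-3})$ complexity bounds for augmented Lagrangian methods. Under KL conditions, Xie and Li (2026) proved whole-sequence convergence for an infeasible proximal method. Lin, Yang, Chen, and Ma (2026) did so for fixed-penalty ADMM, assuming subtransversality as well. These results require a compact feasible set or bounded sublevel sets, and they certify exact or approximate first-order stationarity.

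Diverging weights have been studied for logistic regression (Soudry, Hoffer, Nacson, Gunasekar, & Srebro, 2018), for homogeneous networks (Ji & Telgarsky, 2020), and for gradient flows of smooth definable functions (Do, Jentzen, & Kuckuck, 2026). These works establish convergence in direction. They do not cover a discrete method with a nonsmooth, orthogonally constrained block.

**1.2 Motivation.** Two difficulties remain for the MI model. First, the loss is bounded and the weights are not penalized, so the objective is not coercive. On some data sets, every sequence whose loss tends to zero is unbounded. Second, the first-order condition says little about sparsity. A first-order point can be completely dense even though a much sparser matrix gives the same predictions.

This letter addresses both. The loss depends on the projection $A$ and the weights $w$ only through $Aw$. We find the smallest possible value of $\|A\|_1$ for a prescribed product $Aw$ (theorem 2); to our knowledge, this formula is new. We then use it to build an algorithm whose projection matrices converge without any boundedness or regularity assumption (theorem 1). The limit has a global optimality property that the first-order condition does not imply.

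Section 2 presents the model, the algorithm, and the two theorems. Section 3 gives examples showing that both improvements are strict, and section 4 concludes. The proofs are in the appendixes.

## 2 Dimensionality Reduction

Throughout, $1\le d<D$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. A *frame* is a matrix $A\in\mathbb R^{D\times d}$ with $A^TA=I_d$. For $J\subset\{1,\dots,D\}$, the matrix $E_J$ has the coordinate vectors $e_i$, $i\in J$, as its columns. We write $u_J=E_J^Tu$, and $u_{-J}$ denotes $u$ with the entries in $J$ set to zero.

**2.1 The Optimization Problem.** Bag $i\in\{1,\dots,N\}$ consists of instances $x_{i,1},\dots,x_{i,n_i}\in\mathbb R^D$ and has label $y_i\in\{0,1\}$. For a classifier $u\in\mathbb R^D$ and a softmax parameter $\beta$, put

$$
P_{i,j}(u)=\frac1{1+e^{-x_{i,j}^Tu}},\qquad
g(u)=\sum_{i=1}^N\left(\frac{\sum_jP_{i,j}(u)e^{\beta P_{i,j}(u)}}{\sum_je^{\beta P_{i,j}(u)}}-y_i\right)^2 .
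$$

Given $\alpha>0$, the problem of Sun et al. (2010) and Zhu et al. (2018) is

$$
\min_{A,\,w\in\mathbb R^d}\ \phi(A,w):=g(Aw)+\alpha\|A\|_1\quad\text{subject to}\quad A^TA=I_d. \tag{2.1}
$$

The loss is a smooth function of the probabilities $P_{i,j}\in[0,1]$, whose first and second derivatives are bounded. We may therefore fix $\ell>0$ that bounds both $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ on $\mathbb R^D$.

For a frame $A$ and vectors $w\in\mathbb R^d$, $\nu\in\mathbb R^D$, consider the system

$$
A^T\nu=0,\qquad \nu w^T+\alpha Z+2A\Gamma=0\quad\text{for some } Z\in\partial\|A\|_1,\ \Gamma=\Gamma^T. \tag{2.2}
$$

With $\nu=\nabla g(Aw)$, this is the *first-order condition* used by Zhu et al. (2018). We say that $(A,w)$ satisfies the *first-order condition at infinity* if $\|w\|=1$ and system 2.2 holds for some

$$
\nu\in\mathcal N(Aw):=\operatorname{span}\{x_{i,j}: x_{i,j}^TAw=0\}.
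$$

This is the Lagrange condition for minimizing $\alpha\|A\|_1$ over frames and unit weights, while the instances on the decision boundary are required to stay there.

We also use a global quantity,

$$
R(u)=\min\{\|A\|_1:\ A^TA=I_d,\ u\in\operatorname{range}A\}. \tag{2.3}
$$

The equality $\|A\|_1=R(Aw)$ says that no frame, however far from $A$, represents the classifier $Aw$ with a smaller penalty.

**2.2 The Algorithm.** Call a pair $V=(A,w)$ *simple* if

$$
A=[E_J,\ a],\qquad |J|=d-1,\quad a_J=0,\quad \|a\|=1 .
$$

Such an $A$ is a frame with at most $D$ nonzero entries. For a simple pair we write $u=Aw$, $t=w_d$, and $r=\sqrt{1+\|w\|^2}$.

The algorithm uses two operations. The *descent step* $\mathsf T V=([E_J,a^+],w^+)$ is a proximal linearized step in the sense of Bolte, Sabach, and Teboulle (2014):

$$
\begin{aligned}
w^+&=w-\tfrac1{4\ell}A^T\nabla g(u),\\
a^+&\in\operatorname*{argmin}_{\|a'\|=1,\ a'_J=0}\ \big\{t\langle\nabla g(u),a'\rangle+\alpha\|a'\|_1+2\ell r^2\|a'-a\|^2\big\}.
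\end{aligned}\tag{2.4}
$$

With $c=(4\ell r^2a-t\nabla g(u))_{-J}$, the second line minimizes $\alpha\|a'\|_1-\langle c,a'\rangle$. Its solution is familiar from sparse PCA (Journée, Nesterov, Richtárik, & Sepulchre, 2010). If $\|c\|_\infty>\alpha$, normalize $\operatorname{sign}(c)\odot\max\{|c|-\alpha,0\}$. Otherwise take $\pm e_i$, where $i\notin J$ maximizes $|c_i|$ and the sign agrees with $c_i$.

The *compression step* $\mathsf C$, constructed in section 2.3, maps any feasible pair with classifier $u$ to a simple pair $(A,w)$ such that

$$
Aw=u,\qquad \|A\|_1=R(u),\qquad t\ge\|u\|_\infty . \tag{2.5}
$$

Compression may change $J$. To prevent endless switching between equally good sets, we use a slowly vanishing tolerance. Let $\log^*\xi$ be the number of times the logarithm must be applied to $\xi$ to obtain a value at most 1.

> **Algorithm 1: MI-CD (compression and descent).**
>
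> **Input:** a feasible pair $V$ and $\theta>0$. Set $\theta_k=\theta/(1+\log^*k)$ and $k=0$.
>
> **Step 0.** Let $V^0$ be whichever of $\mathsf CV$ and $([e_1,\dots,e_d],0)$ has the smaller objective.
>
> **Step 1.** Compute $\mathsf TV^k$ and $\mathsf{TC}V^k$.
>
> **Step 2.** If $\phi(\mathsf{TC}V^k)\le\phi(\mathsf TV^k)-\theta_k$, set $V^{k+1}=\mathsf{TC}V^k$ and call the iteration an *exchange*. Otherwise set $V^{k+1}=\mathsf TV^k$.
>
> **Step 3.** Increase $k$ by one and return to step 1.

An iteration needs one gradient of $g$, two values of $g$, one sort of $D$ numbers, and $O(D)$ further operations.

**Theorem 1.** *For any data set, any $\alpha,\theta>0$, and any feasible input, let $V^k=(A^k,w^k)$ be generated by algorithm 1. Each $A^k$ is a frame with at most $D$ nonzero entries, $\phi(V^k)$ is nonincreasing, and the whole sequence $\{A^k\}$ converges to a frame $A^*$. Exactly one of the following holds.*

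*i. The sequence $\{V^k\}$ has finite length and converges to a pair $(A^*,w^*)$. This pair satisfies the first-order condition of problem 2.1, and $\|A^*\|_1=R(A^*w^*)$.*

*ii. $\|w^k\|\to\infty$ and $\nabla g(A^kw^k)\to0$. Every cluster point $\hat w$ of $\{w^k/\|w^k\|\}$ satisfies $\|A^*\|_1=R(A^*\hat w)$. For at least one of them, $(A^*,\hat w)$ satisfies the first-order condition at infinity. Moreover, $A^*$ belongs to a finite set determined by $d$ and the instances alone.*

Appendix A contains the proof. A single bounded subsequence is enough to give alternative i. Although the algorithm visits only simple pairs, the optimality conditions refer to all frames.

**2.3 The Compression Step.** For $v\ne0$, let $\psi(v)=\|v\|_1/\|v\|$. Given $u\ne0$, rank its entries by decreasing magnitude. For $1\le p\le D-d+1$, let $J_p$ contain the indices of ranks $p+1,\dots,p+d-1$. No $J_p$ contains the index of rank one.

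**Theorem 2.** *Let $u\ne0$.*

*i. The value of problem 2.3 is*

$$
R(u)=d-1+\min_{1\le p\le D-d+1}\psi(u_{-J_p}). \tag{2.6}
$$

*In particular, $R$ is continuous and scale invariant on $\mathbb R^D\setminus\{0\}$.*

*ii. Every minimizing frame has at least $d-1$ columns of the form $\pm e_i$, and hence at most $D$ nonzero entries.*

*iii. If $(A,w)$ is simple, $Aw=u$, and $\|A\|_1=R(u)>d$, then $t\neq0$ and, for $j<d$,*

$$
|w_j|\le|t|,\qquad(\|a\|_1-1)|w_j|\le2|t| .
$$

The proof, in appendix B, does not use theorem 1.

> **Algorithm 2: Compression.**
>
> **Input:** a feasible pair with classifier $u$.
>
> If $u=0$, return $([e_1,\dots,e_d],0)$. Otherwise sort the magnitudes of $u$, use partial sums to find a minimizing $J=J_p$ in equation 2.6, and return
> $$A=\big[E_J,\ u_{-J}/\|u_{-J}\|\big],\qquad w=\big(u_J,\ \|u_{-J}\|\big).$$

Since $R(0)=d$, the output satisfies equation 2.5. Restricting problem 2.1 to simple pairs therefore leaves its infimum unchanged, and every global minimizer has at most $D$ nonzero entries in $A$. These two consequences hold for any loss that depends only on $Aw$.

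## 3 Examples

**3.1 Boundedness Can Fail.** Take the positive bag $\{e_1\}$ and the negative bag $\{-e_1\}$. Then $g(u)=2(1+e^{u_1})^{-2}$, and $\nabla g(u)$ is always a nonzero multiple of $e_1$. A first-order point has $A^Te_1=0$, so it assigns probability $1/2$ to both bags. Thus, whenever the theorem of Zhu et al. (2018) applies to these data, every cluster point is uninformative.

Start algorithm 1 at $([e_1,\dots,e_d],0)$. The first step strictly lowers $\phi$, so from then on the loss is at most $\phi(V^1)-\alpha d<1/2$. Alternative ii must hold. The projection matrices converge, and $\nabla g(A^kw^k)\to0$ forces the loss to tend to zero.

**3.2 First-Order Points Can Be Dense.** Let $A$ consist of $d\ge2$ columns of a normalized Hadamard matrix, and let $x$ be its first column. Take three bags $\{x\}$ with labels $1,1,0$, and set $w=(\log2,0,\dots,0)^T$. Then $Aw$ minimizes $g$ and $\operatorname{sign}(A)=\sqrt D\,A$, so the first-order condition holds. However,

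$$
\|A\|_1=d\sqrt D,\qquad R(Aw)=d-1+\sqrt{D-d+1}.
$$

For $D=256$ and $d=32$, compression reduces the $\ell_1$ norm from 512 to 46 and the number of nonzero entries from 8192 to 256. No prediction changes.

## 4 Conclusion

We have solved the $\ell_1$ representation problem underlying the sparse orthogonal MI model. The solution yields an algorithm whose projection matrices always converge and whose limit has minimal penalty for the limiting classifier or direction.

The convergence theorem concerns MI-CD; we make no new claim about the iterates of MI-ALM. It does not assert that the classifier itself is globally optimal. Convergence of the direction of the weights in alternative ii, rates of convergence, and predictive performance on real data are not addressed here.

## Appendix A: Convergence of the MI-CD Algorithm

"Definable" means definable, with parameters, in the real exponential field, which is o-minimal (Wilkie, 1996). The function $g$ is definable. We use three published facts.

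- **F1** (Bolte, Daniilidis, Lewis, & Shiota, 2007; Attouch, Bolte, Redont, & Soubeyran, 2010). Let $\Phi$ be proper, lower semicontinuous, and definable, and let $\bar z\in\operatorname{dom}\partial\Phi$. There are $\eta>0$ and a continuous concave $\omega:[0,\eta)\to[0,\infty)$, with $\omega(0)=0$ and $\omega'>0$ on $(0,\eta)$, such that $\omega'(\Phi(z)-\Phi(\bar z))\operatorname{dist}(0,\partial\Phi(z))\ge1$ for all $z$ near $\bar z$ with $0<\Phi(z)-\Phi(\bar z)<\eta$.
- **F2** (D'Acunto, 2000). A definable $C^1$ function $F:\mathbb R^n\to\mathbb R$ has finitely many critical and asymptotic critical values. That is, only finitely many real numbers are limits of $F(z^k)$ along sequences with $(1+\|z^k\|)\|\nabla F(z^k)\|\to0$.
- **F3** (van den Dries & Miller, 1994). Every definable function of one variable is bounded, for large arguments, by an iterate of the exponential function.

For a simple pair, call $v$ *admissible* if $v\in\partial\|a\|_1$ and $v_J=0$. Define

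$$
\operatorname{res}(V)=\min_{v\text{ admissible}}\big\|t\nabla g(u)_{-J}+\alpha(v-\|a\|_1a)\big\|+r\|A^T\nabla g(u)\| .
$$

For the step 2.4, write $\Delta a=a^+-a$, and similarly for the other variables. Its length is

$$
\delta(V)=\big(r^2\|\Delta a\|^2+\|\Delta w\|^2\big)^{1/2}.
$$

The letter $C$ denotes constants independent of the iteration index.

**Lemma 1.** *For simple $V$ and $\delta=\delta(V)$,*

$$
\|\Delta u\|\le\sqrt2\,\delta,\qquad\phi(\mathsf TV)\le\phi(V)-\tfrac\ell2\delta^2,\qquad\operatorname{res}(\mathsf TV)\le42\ell r\delta .
$$

**Proof of Lemma 1.** We have $\Delta u=A^+\Delta w+t\Delta a=A\Delta w+t\Delta a+\Delta t\,\Delta a$. The first expression gives the bound on $\|\Delta u\|$. The second, with the descent lemma, gives

$$
g(u^+)-g(u)\le\langle\nabla g(u),A\Delta w+t\Delta a\rangle+\tfrac32\ell\delta^2 .
$$

By equation 2.4, the inner product plus $\alpha(\|a^+\|_1-\|a\|_1)$ is at most $-2\ell\delta^2$. This proves the decrease.

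Since $\|\Delta w\|\le1/4$, we have $r/2\le r^+\le2r$. Also,

$$
\|(A^+)^T\nabla g(u^+)\|\le4\ell\|\Delta w\|+\ell\|\Delta a\|+\ell\|\Delta u\|\le7\ell\delta .
$$

Optimality of $a^+$ gives $t\nabla g(u)_{-J}+\alpha v+4\ell r^2\Delta a+\mu a^+=0$ for some $\mu\in\mathbb R$ and some $v$ admissible for $a^+$. Hence

$$
\|t^+\nabla g(u^+)_{-J}+\alpha v+\mu a^+\|\le7\ell r\delta .
$$

Taking the inner product of this vector with $a^+$ yields $|\mu+\alpha\|a^+\|_1|\le21\ell r\delta$. The residual is therefore at most $(7+21+14)\ell r\delta$. □

The next lemma extends stationarity from simple pairs to all frames.

**Lemma 2.** *Let $(A,w)$ be simple with $\|A\|_1=R(Aw)$. Suppose that*

$$
A^T\nu=0,\qquad t\nu=\alpha(\|a\|_1a-v)\quad\text{for an admissible }v. \tag{A.1}
$$

*If $\|a\|_1=1$, suppose also that $\|w\|_\infty\|\nu\|_\infty\le\alpha$. Then system 2.2 holds.*

**Proof of Lemma 2.** Put $\psi=\|a\|_1$. For each $j<d$, we find $\gamma_j\in[-1,1]$ with $\|w_j\nu/\alpha+\gamma_ja\|_\infty\le1$.

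If $\psi=1$, take $\gamma_j=0$. Otherwise theorem 2(iii) shows that $\tau=w_j/t$ satisfies $|\tau|\le1$ and $|\tau|(\psi-1)\le2$. Take $\gamma_j=-\operatorname{sign}(\tau)\min\{1,|\tau|\psi\}$. The vector in question is $\tau(\psi a-v)+\gamma_ja$. Its $i$th entry has magnitude at most $|\tau|$ if $a_i=0$. Otherwise its magnitude is

$$
\big|(|\tau|\psi-1)_+|a_i|-|\tau|\big|\le1 .
$$

Let $e_{i_j}$ be column $j$ of $E_J$, and define the columns of $Z$ by

$$
Z_j=e_{i_j}-w_j\nu/\alpha-\gamma_ja\quad(j<d),\qquad Z_d=v-\sum_{j<d}\gamma_je_{i_j}.
$$

Because $\nu_J=a_J=v_J=0$, we have $Z\in\partial\|A\|_1$. Finally,

$$
\nu w^T+\alpha Z=\alpha A\begin{bmatrix}I_{d-1}&-\gamma\\-\gamma^T&\psi\end{bmatrix},
$$

and the last matrix is symmetric. □

Write $\phi_k=\phi(V^k)$, $\delta_k=\delta(V^k)$, and $\tilde\delta_k=\delta(\mathsf CV^k)$. Step 2 ensures that $\phi_{k+1}\le\phi(\mathsf TV^k)$ and $\phi_{k+1}\le\phi(\mathsf{TC}V^k)+\theta_k$. By lemma 1, $\phi_k$ decreases to some $\phi^*\ge0$, and

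$$
\tfrac\ell2\delta_k^2\le\phi_k-\phi_{k+1},\qquad\sum_k\delta_k^2<\infty, \tag{A.2}
$$

$$
\tfrac\ell2\tilde\delta_k^2+\alpha\big(\|A^k\|_1-R(u^k)\big)\le\phi_k-\phi_{k+1}+\theta_k\to0 . \tag{A.3}
$$

Compression preserves $\|w\|$, and the lengths of the accepted descent steps are square summable. The Cauchy–Schwarz inequality therefore gives

$$
r_k^2\le C(k+1). \tag{A.4}
$$

**Lemma 3.** *Algorithm 1 makes only finitely many exchanges.*

**Proof of Lemma 3.** Let $K$ be the set of limits of $\phi$ along sequences of simple pairs whose residuals tend to zero. We first show that $K$ is finite.

Along a subsequence, $J$ and $s=\operatorname{sign}(a)$ are fixed. Let $\chi(\xi)=(1+\xi)/2$ for $\xi\le1$ and $\chi(\xi)=\sqrt\xi$ for $\xi\ge1$. For $b$ in the coordinate subspace determined by the support of $s$, set

$$
F(b,w)=g\big([E_J,\ b/\chi(\|b\|^2)]\,w\big)+\alpha\langle s,b\rangle/\chi(\|b\|^2).
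$$

This function is definable and $C^1$ on a Euclidean space. At $b=ra$, it equals $\phi(V)$ and $\nabla_wF=A^T\nabla g(u)$. Moreover, $\nabla_bF$ is the restriction of $r^{-1}(I-aa^T)(t\nabla g(u)+\alpha s)$ to the support of $s$. Thus

$$
(1+\|(b,w)\|)\|\nabla F(b,w)\|\le3\operatorname{res}(V).
$$

There are finitely many choices of $J$ and $s$, so $K$ is finite by F2.

Choose $\xi_0>0$ with $K\cap(\phi^*,\phi^*+\xi_0]=\emptyset$. For $\xi>0$, let

$$
m(\xi)=\inf\big(\{1\}\cup\{\operatorname{res}(V):V\text{ simple},\ \phi^*+\xi\le\phi(V)\le\phi^*+\xi_0\}\big).
$$

This function is positive and definable. Fix $k_0$ with $\phi_{k_0}\le\phi^*+\xi_0$. If iteration $k>k_0$ is an exchange, then for $k_0\le i<k$,

$$
\phi^*+\theta_k\le\phi(\mathsf TV^k)\le\phi_{i+1}\le\phi(\mathsf TV^i)\le\phi^*+\xi_0 .
$$

Lemma 1 gives $\delta_i\ge m(\theta_k)/(42\ell r_i)$. Summing squares and using equations A.2 and A.4, we obtain

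$$
k\le(k_0+1)\exp\big(C/m(\theta_k)^2\big).
$$

By F3, there is an $n$ such that, for large $k$, the right side is at most the $n$-fold exponential of $1/\theta_k$. Every sufficiently late exchange therefore satisfies

$$
\log^*k\le n+\log^*\big((1+\log^*k)/\theta\big).
$$

This inequality bounds $\log^*k$, and hence $k$. □

**Proof of Theorem 1.** The iterates are simple, and monotonicity was shown above. By lemma 3, for large $k$ the set $J$ is fixed and $V^{k+1}=\mathsf TV^k$. Consequently,

$$
\operatorname{res}(V^{k+1})\le42\ell r_k\delta_k . \tag{A.5}
$$

We also use the candidates $\tilde V^k=\mathsf{TC}V^k$. Lemma 1 and equations 2.5 and A.3 give

$$
\operatorname{res}(\tilde V^k)=o(r_k),\qquad\tilde u^k-u^k\to0,\qquad\tilde t_k\ge\|u^k\|_\infty-o(1). \tag{A.6}
$$

*Case 1: $\{w^k\}$ has a bounded subsequence.* Let $V^*$ be a cluster point; by continuity, $\phi(V^*)=\phi^*$. We follow the KL argument of Attouch et al. (2010). If $\phi_k=\phi^*$ for some $k$, the sequence is eventually constant.

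Otherwise apply F1 at $V^*$ to the function $\Phi(a,w)$ that equals $\phi([E_J,a],w)$ when $\|a\|=1$ and $a_J=0$, and $+\infty$ elsewhere. On its domain, $\operatorname{dist}(0,\partial\Phi)\le\operatorname{res}$. Put $\omega_k=\omega(\phi_k-\phi^*)$. For large $k$ with $V^k$ in a small ball about $V^*$, concavity and equations A.2 and A.5 give $\delta_k^2\le C\delta_{k-1}(\omega_k-\omega_{k+1})$. Hence

$$
2\delta_k\le\delta_{k-1}+C(\omega_k-\omega_{k+1}).
$$

As long as $V^k,\dots,V^n$ remain in the ball, summation gives $\sum_{i=k}^n\delta_i\le\delta_{k-1}+C\omega_k$. We also have $\|V^{i+1}-V^i\|\le\delta_i$. Starting at a sufficiently late iterate close to $V^*$, the sequence therefore never leaves the ball. It has finite length and converges to $V^*$.

Passing to the limit in equation A.5 gives equation A.1 with $\nu=\nabla g(u^*)$. If $u^*\ne0$, equation A.3 and continuity of $R$ give $\|A^*\|_1=R(u^*)$. If $u^*=0$, step 0 ensures $\phi^*\le g(0)+\alpha d$, so $\|A^*\|_1=d=R(0)$.

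It remains to check the extra hypothesis of lemma 2 when $\|a^*\|_1=1$. In this case $\|\tilde a^k\|_1\le\|a^k\|_1+\sqrt D\,\tilde\delta_k\to1$. By equation A.6, a cluster point $\tilde V$ of the candidates satisfies equation A.1 with the same $\nu$, with $\tilde a=\pm e_i$, and with $\tilde t\ge\|u^*\|_\infty=\|w^*\|_\infty$. Thus

$$
\|w^*\|_\infty\|\nu\|_\infty\le\alpha\|\tilde a-\tilde v\|_\infty\le\alpha .
$$

Lemma 2 now proves alternative i.

*Case 2: $\|w^k\|\to\infty$.* Since $\|u^k\|_\infty\ge\|w^k\|/\sqrt D$, equation A.6 shows that $\tilde t_k/r_k$ is bounded away from zero for large $k$. Dividing $\operatorname{res}(\tilde V^k)$ by $r_k$ gives $\nabla g(\tilde u^k)\to0$, and hence $\nabla g(u^k)\to0$.

Suppose that $(A^k,w^k/\|w^k\|)\to(A,\hat w)$ along a subsequence. Equation A.3 and theorem 2(i) give $\|A\|_1=R(A\hat w)$.

We claim that if also $\operatorname{res}(V^k)\to0$ along this subsequence, then $(A,\hat w)$ satisfies the first-order condition at infinity, and $a$ lies in a finite set $\mathcal F$ determined by $d$ and the instances. We include all vectors $\pm e_i$ in $\mathcal F$. If $\|a\|_1=1$, the claim follows from lemma 2 with $\nu=0$ and $v=a$.

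If $\|a\|_1>1$, then $\hat t=\hat w_d\ne0$ by theorem 2(iii). The vanishing residual implies that $\|w^k\|\nabla g(u^k)$ is bounded along the subsequence. Any of its cluster points $\nu$ satisfies equation A.1 at $(A,\hat w)$. By the chain rule,

$$
\nabla g(u)=\sum_{i,j}c_{i,j}(u)x_{i,j},\qquad|c_{i,j}(u)|\le Ce^{-|x_{i,j}^Tu|}.
$$

If $x_{i,j}^TA\hat w\ne0$, then $\|w^k\|c_{i,j}(u^k)\to0$ along the subsequence. Thus $\nu\in\mathcal N(A\hat w)$, and lemma 2 gives the condition at infinity.

To locate $a$, let $s=\operatorname{sign}(a)$ and define

$$
M=\{z\in\mathcal N(A\hat w):z_J=0\},\qquad L=M^\perp\cap\{z:\operatorname{supp}z\subset\operatorname{supp}s\}.
$$

For $z\in M$, we have $0=z^TA\hat w=\hat t\,z^Ta$, so $a\in L$. Since $\nu\in M$, applying the orthogonal projection $P_L$ to the second identity in equation A.1 gives $\|a\|_1a=P_Ls$. There are finitely many possible pairs $(L,s)$. Including the normalized nonzero vectors $P_Ls$ in $\mathcal F$ proves the claim.

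Next, $r_{k+1}\le r_k+\delta_k$ and $r_k\to\infty$ imply $\sum_k\delta_k/r_k=\infty$. Together with equation A.2, this forces $\liminf r_k\delta_k=0$. By equation A.5 and the claim, there is a cluster point $(A^*,\hat w)$ satisfying the condition at infinity, with $a^*\in\mathcal F$.

Finally, we show that $a^k\to a^*$. Take any $\varepsilon>0$ small enough that every other point of $\mathcal F$ is at distance at least $4\varepsilon$ from $a^*$. By the claim and compactness, there is $c>0$ such that $\operatorname{res}(V^k)\ge c$ for all large $k$ with $\varepsilon\le\|a^k-a^*\|\le3\varepsilon$. For these indices, equation A.5 gives

$$
\|a^k-a^{k-1}\|\le\frac{\delta_{k-1}}{r_{k-1}}\le\frac{42\ell}{c}\,\delta_{k-1}^2 .
$$

The steps ending in this annulus thus have finite total length. Since all steps tend to zero, each sufficiently late crossing of the annulus contributes at least $\varepsilon$ to that length. There are only finitely many crossings. As $a^*$ is a cluster point, $\|a^k-a^*\|\le3\varepsilon$ for all large $k$. This proves alternative ii. □

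## Appendix B: Analysis of the Compression Step

The data play no role here, and the notation is local to this appendix. We need a scalar estimate, followed by an inequality for frames.

**Lemma 4.** *Let $0<h\le1$, $s=\sqrt{1-h^2}$, $0\le w\le m\le1$, and $0\le y\le m$. Suppose that*

$$
m(m-y)\ge w^2,\qquad b\ge\max\{s,\ s^2/h,\ hm-w\}.
$$

*Set $\sigma=h(1-h)+(1-w)b-(1-w^2)s^2$ and $\kappa=y\big(1-(m+y)/2\big)$. Then $y/2\le m-w$, and*

$$
\kappa\le\begin{cases}\sigma,&h\le1/\sqrt2,\\ \sigma+\max\{y/2-s^2,\ (1-s)y/2\},&h>1/\sqrt2.\end{cases}
$$

*The bound on $\kappa$ is strict if $h<1$.*

**Proof of Lemma 4.** Put $x=y/2$ and $v=1-w$. The arithmetic-geometric mean inequality gives $w\le m-x$ and $w\le m/4+(m-y)$. Hence $x\le m-w\le v$, and

$$
\kappa\le x(1+v-3x),\qquad\kappa\le y(1-0.4w-0.9y)\le\frac{(3+2v)^2}{90}. \tag{B.1}
$$

From $b\ge s^2/h$, we obtain $\sigma\ge h(1-h)+vs^2(1/h-2+v)$.

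If $h\le0.3$, then $\sigma>0.91v(4/3+v)\ge v(1+v)\ge\kappa$.

If $0.3\le h\le1/\sqrt2$, then $h(1-h)\ge0.207$ and $s^2\ge1/2$. The function $(1-h^2)(2-1/h)$ increases on this interval and is at most $0.293$. The second bound in equation B.1 gives

$$
\sigma-\kappa\ge0.107-0.427v+0.455v^2>0,
$$

because the discriminant is negative.

Now let $h>1/\sqrt2$ and $\eta=1-h$. We have $\eta\le s$, strictly if $h<1$. If $s\le x$, use $b\ge hm-w\ge x-\eta$ to obtain

$$
\sigma+x-s^2\ge(1+v)x-\eta^2-2s^2\ge(1+v)x-3x^2\ge\kappa .
$$

The middle inequality is strict if $h<1$.

If $x<s$, write $x=\lambda s$ with $0\le\lambda<1$. Using $b\ge s$, $h(1-h)\ge0.4s^2$, and $1/s\ge1.4$, we find

$$
\begin{aligned}
\frac{\sigma+(1-s)x-\kappa}{s^2}&\ge w^2+1.4(1-w)(1-\lambda)-0.6-\lambda+3\lambda^2\\
&\ge0.31-1.42\lambda+2.51\lambda^2>0 .
\end{aligned}
$$

The second line minimizes over $w\in\mathbb R$, and its discriminant is again negative. □

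**Lemma 5.** *Let $A$ be a frame, $u=Aw\ne0$, and $\rho=\|A\|_1-d+1$. There is a set $J$ with $|J|\le d-1$, $u_{-J}\ne0$, and $\psi(u_{-J})\le\rho$. The last inequality can be made strict if two columns of $A$ are not signed coordinate vectors.*

**Proof of Lemma 5.** Permuting columns, changing their signs, and scaling $u$, we may assume that $1=w_1\ge w_j\ge0$ for all $j$. For each column $a_j$, choose a row $\pi(j)$ containing an entry of largest magnitude $h_j$. Put

$$
s_j=\sqrt{1-h_j^2},\qquad b_j=\|a_j\|_1-h_j,\qquad\varepsilon_j=\|a_j\|_1-1,\qquad H=\{\pi(j):j\ge2\}.
$$

Then $b_j\ge\max\{s_j,s_j^2/h_j\}$, $\|a_j\|_1\ge1/h_j$, and $\rho=1+\sum_j\varepsilon_j$. Column $j$ is a signed coordinate vector exactly when $h_j=1$.

The first two cases below use two estimates. If $0\le c\le|a_j|$ entrywise and $c_{\pi(j)}=0$, then

$$
\|c\|_1=\sum_ic_i\Big(1-\frac{|A_{ij}|}{h_j}\Big)+\sum_i\frac{c_i|A_{ij}|}{h_j}\le\|a_j\|_1-\frac1{h_j}+\frac{s_j}{h_j}\|c\| . \tag{B.2}
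$$

For a set $P$ of columns, let $\mu_P=1+\sum_{j\in P}(1/h_j-1)\le\rho$. Expanding the square shows that

$$
1+\sum_{j\in P}s_j^2/h_j^2\le\mu_P^2, \tag{B.3}
$$

strictly if two indices in $P$ have $h_j<1$. Since $|u_i|\le\sum_j|A_{ij}|$, we can also fix numbers $0\le c_{ij}\le|A_{ij}|$ with $\sum_jc_{ij}=|u_i|$.

*Case 1: $\|u_{-H}\|\ge1$.* Take $J=H$, $P=\{2,\dots,d\}$, and $U=\|u_{-J}\|$. Let $c^j$ be the vector $(c_{ij})_i$ with the entries in $J$ set to zero. Then $\sum_j\|c^j\|^2\le U^2$. For the first column,

$$
\|a_1\|_1-\|c^1\|_1\ge\big\||a_1|-c^1\big\|\ge1-\|c^1\|, \tag{B.4}
$$

so $\|c^1\|_1\le\varepsilon_1+\|c^1\|$. Apply equation B.2 to the other columns, followed by the Cauchy–Schwarz inequality and equation B.3:

$$
\|u_{-J}\|_1\le\rho-\mu_P+\|c^1\|+\sum_{j\in P}\frac{s_j}{h_j}\|c^j\|\le\rho-\mu_P+\mu_PU\le\rho U .
$$

Suppose that equality holds throughout and two columns have $h_j<1$. By equation B.3, one of them is column 1. Thus $\rho>\mu_P$, which forces $U=1$. Equality in the Cauchy–Schwarz inequality then gives $0<\|c^1\|<1$. Equality in equation B.4 makes $|a_1|-c^1$ a nonzero multiple of both a coordinate vector and $|a_1|$. This contradicts $h_1<1$.

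*Case 2: $\|u_{-H}\|<1$ and $|u_{i_0}|\ge1$ for some $i_0$.* Here $i_0\in H$, so $J=\{\pi(1),\dots,\pi(d)\}\setminus\{i_0\}$ has at most $d-1$ elements. Let $P$ contain all columns, and obtain $c^j$ by setting the entries in $J\cup\{i_0\}$ to zero. Then $U=\|u_{-J}\|\ge1$ and $u_{i_0}^2+\sum_j\|c^j\|^2\le U^2$. As before,

$$
\|u_{-J}\|_1\le\rho-\mu_P+|u_{i_0}|+\sum_j\frac{s_j}{h_j}\|c^j\|\le\rho-\mu_P+\mu_PU\le\rho U .
$$

Strictness follows from equation B.3.

*Case 3: $\|u_{-H}\|<1$ and $\|u\|_\infty<1$.* Deleting all of $H$ removes too much Euclidean norm, so we delete a random subset.

For $i\in H$, let $m_i=|u_i|$ and $O_i=\{j\ge2:\pi(j)=i\}$. Choose $j(i)\in O_i$ with the smallest $h_j$. Since $\|u\|=\|w\|$ and the indices $j(i)\ge2$ are distinct,

$$
\|u_{-H}\|^2+\sum_{i\in H}(m_i^2-w_{j(i)}^2)_+\ge w_1^2=1 .
$$

We can therefore choose $p_i\in[0,1]$ such that

$$
p_im_i^2\le(m_i^2-w_{j(i)}^2)_+,\qquad\|u_{-H}\|^2+\sum_{i\in H}p_im_i^2=1 . \tag{B.5}
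$$

Put $y_i=p_im_i$ and $\kappa_i=y_i(1-(m_i+y_i)/2)$.

Let $q(z)=|z|-z^2$ on $[-1,1]$. This is an increasing concave function of the distance from $z$ to the integers, and it vanishes at distance zero. Hence $q(\sum_lz_l)\le\sum_lq(z_l)$ whenever the terms and their sum lie in $[-1,1]$. Set $z_{ij}=w_jA_{ij}$. Then $\sum_iq(z_{i1})=\varepsilon_1$. For $j\ge2$, define

$$
\sigma_j:=\varepsilon_j-\sum_{i\ne\pi(j)}q(z_{ij})=h_j(1-h_j)+(1-w_j)b_j-(1-w_j^2)s_j^2 .
$$

Lemma 4 with $m=w=w_j$ and $y=0$ shows that $\sigma_j\ge0$, strictly if $h_j<1$.

We claim that for each $i\in H$,

$$
\kappa_i\le\sum_{j\in O_i}\sigma_j+\sum_{l\notin O_i}q(z_{il}), \tag{B.6}
$$

strictly if some $j\in O_i$ has $h_j<1$. This is clear when $y_i=0$.

Otherwise put $j=j(i)$. Equation B.5 gives $m_i>w_j$ and $m_i(m_i-y_i)\ge w_j^2$. The identity $w_j=a_j^Tu$ and the bound $\|u\|_\infty<1$ give $h_jm_i\le w_j+b_j$. Thus lemma 4 applies, and it proves equation B.6 if $h_j\le1/\sqrt2$.

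If $h_j>1/\sqrt2$, then $O_i=\{j\}$, because each row of a frame has norm at most one. Furthermore,

$$
\sum_{l\ne j}z_{il}^2\le s_j^2,\qquad\sum_{l\ne j}|z_{il}|\ge m_i-w_j\ge y_i/2 .
$$

It follows that $\sum_{l\ne j}q(z_{il})\ge\max\{y_i/2-s_j^2,\ (1-s_j)y_i/2\}$. Lemma 4 again proves equation B.6.

Sum equation B.6 over $i\in H$, and use $q(u_i)\le\sum_lq(z_{il})$ for $i\notin H$. We obtain

$$
\sum_{i\notin H}q(u_i)+\sum_{i\in H}\kappa_i\le\sum_j\varepsilon_j=\rho-1, \tag{B.7}
$$

strictly if $h_j<1$ for some $j\ge2$.

Now place each $i\in H$ in $J$ independently with probability $1-p_i$. Let $X=\|u_{-J}\|_1$ and $Y=\|u_{-J}\|^2$. Equation B.5 gives $\mathbb EY=1$, and

$$
\mathbb EX=1+\sum_{i\notin H}q(u_i)+\sum_{i\in H}y_i(1-m_i)\ge1,\qquad\operatorname{Var}X=\sum_{i\in H}y_i(m_i-y_i).
$$

Equation B.7 says that $\mathbb EX+\frac12\operatorname{Var}X\le\rho$. Since $\mathbb EX\ge1$,

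$$
\mathbb E[X^2]=(\mathbb EX)^2+\operatorname{Var}X\le\big(\mathbb EX+\tfrac12\operatorname{Var}X\big)^2\le\rho^2\,\mathbb EY .
$$

Some outcome with $Y>0$ therefore satisfies $X^2\le\rho^2Y$. If two columns have $h_j<1$, then equation B.7 is strict, and some outcome satisfies $X^2<\rho^2Y$. □

**Proof of Theorem 2.** For $v\ne0$, the function

$$
\xi\longmapsto\frac{\|v\|_1+\xi}{\sqrt{\|v\|^2+\xi^2}},\qquad\xi\ge0, \tag{B.8}
$$

increases strictly up to $\|v\|^2/\|v\|_1$ and then decreases strictly. Consequently, if $|J|<d-1$ and $u_{-J}\ne0$, adding to $J$ the index of a smallest remaining magnitude does not increase $\psi(u_{-J})$. We may thus take $|J|=d-1$ in lemma 5.

Conversely, each such $J$ gives a frame $[E_J,u_{-J}/\|u_{-J}\|]$ whose range contains $u$. Therefore

$$
R(u)=d-1+\min\{\psi(u_{-J}):|J|=d-1,\ u_{-J}\ne0\},
$$

and allowing smaller sets does not lower the minimum. The strict part of lemma 5 shows that a minimizing frame has at least $d-1$ signed coordinate columns. The remaining column vanishes on their rows, which proves part ii.

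Let $J$ be optimal with $\psi=\psi(u_{-J})>1$, and let $j\in J$. Put $\tau=|u_j|/\|u_{-J}\|$ and $h=\|u_{-J}\|_\infty/\|u_{-J}\|\ge1/\psi$. Restoring entry $j$ cannot lower the ratio, so $(\psi+\tau)^2\ge\psi^2(1+\tau^2)$. Hence $\tau(\psi-1)\le2$.

Exchanging $j$ with a largest retained entry cannot lower the ratio either, so

$$
(\psi-h+\tau)^2\ge\psi^2(1-h^2+\tau^2).
$$

If $\tau>h$, this gives $(\psi^2-1)\tau\le2\psi-h(\psi^2+1)\le(\psi^2-1)/\psi$. Then $\tau\le1/\psi\le h$, a contradiction. Thus $\tau\le h\le1$.

In the setting of part iii, $t=0$ would leave $u$ with at most $d-1$ nonzero entries and give $R(u)=d$. So $t\ne0$, the set $J$ is optimal, and the two bounds on $\tau$ prove part iii.

It remains to prove part i. This is immediate if $d=1$. If the optimal ratio is one, then $u$ has at most $d$ nonzero entries and $J_1$ is optimal. Otherwise the bound $\tau\le h$ shows that an optimal $J$ retains a largest entry of $u$. No retained magnitude can lie strictly between two deleted magnitudes: by equation B.8, exchanging it with one of them would lower the ratio. The deleted magnitudes therefore coincide with those indexed by some $J_p$, which proves equation 2.6. Continuity follows because the sorted magnitudes are continuous in $u$ and $\|u_{-J_p}\|\ge\|u\|_\infty>0$. □
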